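\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Short Proof of Determinant-Preserving Sparsification,\\
with Applications to Counting and Sampling Spanning Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Durfee, Peebles, Peng and Rao showed that a connected, positively weighted graph on $n$ vertices can be sparsified to $O(n^{1.5}\delta^{-2})$ edges, in about $n^2\delta^{-2}$ arithmetic operations, so that with constant probability its total spanning tree weight changes by a factor of $1\pm\delta$. We give a short proof of this theorem, with $O(n^{1.5}\delta^{-1})$ edges. The variance bound comes from two applications of the inequality $\det M\le\exp\tr(M-I)$ for positive semidefinite $M$. It needs no edge splitting and no negative correlation. The algorithm repeatedly halves the number of edges, and its only subroutine is standard leverage score estimation. As in the original construction, the spanning tree distribution is preserved on average over the sparsifier.

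We also give short proofs, without Schur complements, of the two algorithmic results of that paper. In about $n^2\delta^{-2}$ operations one can estimate the determinant of an SDDM matrix to a factor of $1\pm\delta$ with high probability, or sample a spanning tree to within total variation distance $\delta$.
\end{abstract}

\section{Introduction}

Kirchhoff's matrix-tree theorem turns the counting of spanning trees into linear algebra. If $L$ is the Laplacian of a weighted graph $G$ with one row and column deleted, then
\[
\det L=\TT_G:=\sum_{T}\prod_{e\in T}w_e,
\]
where $T$ runs over the spanning trees of $G$. Spectral sparsification gives poor control of this quantity, because the errors in $n-1$ eigenvalues get multiplied together. Durfee, Peebles, Peng and Rao~\cite{DPPR} discovered that about $n^{1.5}$ edges, sampled by accurate leverage scores, nevertheless preserve $\TT_G$.

Their proof begins with graphs whose leverage scores are nearly uniform. It sorts pairs of trees by the size of their intersection, and bounds each class using the negative correlation of spanning tree edges and two extremal inequalities. General graphs are reached by perturbing the weights to rationals, splitting edges into many copies, and passing to a limit. The algorithm then combines a resistance data structure with two stages of rejection sampling.

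In this paper we keep the second moment method and remove all of these steps. The second moment is computed directly for an arbitrary sampling distribution, and is bounded by applying one elementary inequality twice. The sampling is done in rounds, so that accurate scores are needed only after the graph has become small. The whole argument is in Section~\ref{sec:sparsify}.

\subsection{Our Results}

Throughout, $G$ is a connected graph with $n\ge2$ vertices and $m$ edges of positive weight, and $0<\delta<1$. Parallel edges are merged, so $m\le n^2$. Time is counted in operations on real numbers, and $\Ot$ hides factors polylogarithmic in $n$ and in the inverse accuracy parameters. The \emph{$w$-uniform distribution} $\mu_G$ picks a spanning tree with probability proportional to the product of its weights.

\begin{theorem}\label{thm:main}
In $\Ot(n^2\delta^{-2})$ time we can compute a random reweighted subgraph $H$ of $G$ with $O(n^{1.5}\delta^{-1})$ edges such that:
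\begin{enumerate}
\item[(a)] with probability at least $0.9$, $\;(1-\delta)\TT_G\le\TT_H\le(1+\delta)\TT_G$;
\item[(b)] drawing $H$ and then a tree from $\mu_H$ gives a distribution within total variation distance $\delta$ of $\mu_G$. A disconnected $H$ counts as an error.
\end{enumerate}
\end{theorem}

Theorem~1.1 of~\cite{DPPR} is part (a) with $O(n^{1.5}\delta^{-2})$ edges, and part (b) is the further property of their sparsifier used for sampling trees. Their running time is printed as $O(n^2\delta^{-2})$, although the resistance routine in their proof has polylogarithmic overhead. For completeness, Appendix~\ref{app:logs} also proves their statement exactly as printed, with no logarithmic factors.

The other two main results of~\cite{DPPR} have short proofs as well. An SDDM matrix is a positive definite, symmetric, diagonally dominant matrix with nonpositive off-diagonal entries.

\begin{theorem}\label{thm:det}
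Given an $n\times n$ SDDM matrix $M$, in $\Ot(n^2\delta^{-2})$ time we can compute a number that lies in $(1\pm\delta)\det M$ with high probability.
\end{theorem}

\begin{theorem}\label{thm:tree}
In $\Ot(n^2)$ time we can sample a spanning tree of $G$ from a distribution within total variation distance $\delta$ of $\mu_G$.
\end{theorem}

Faster algorithms are now known for both problems. Our contribution is the proofs.

\subsection{Prior Work}

\subsubsection{Graph Sparsification}

Sampling by leverage scores is due to Spielman and Srivastava~\cite{SS}. The closest work to ours is~\cite{DPPR}, which builds on Janson's analysis of tree counts in random graphs~\cite{Janson}. From these two papers we take the use of a fixed number of samples, the second moment method, and the idea of deducing (b) from the variance. Li and Yang~\cite{LY} recently strengthened the variance analysis of~\cite{DPPR}, again working with an auxiliary multigraph. They showed that an aggregate bound on the errors of the scores suffices, and their algorithm works at the scale $n^{1.5}\delta^{-1}$. Our Lemma~\ref{lem:moment} measures the error in the same aggregate way.

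The inequality that drives our proof, Lemma~\ref{lem:tangent}, is known. It is a form of entropic independence~\cite{AJKPV}. Anari and Derezi\'nski~\cite[Lemma 13]{AD} used a version of it to sparsify log-concave distributions on $r$-element sets to about $r^2$ elements; see also~\cite{ADVY}. What we add is that applying it once to each tree of a pair yields the exponent $1.5$.

\subsubsection{Determinant Estimation}

The proof of Theorem~\ref{thm:det} in~\cite{DPPR} recursively sparsifies Schur complements. Subquadratic algorithms were given later in~\cite{CGPSSW,LPY,LY}. The last of these takes $\Ot(m+n^{1.5}\delta^{-1})$ time for polynomially bounded weights. Our proof returns to the approach of Hunter, El Alaoui and Bayen~\cite{HEB}, who telescope the log-determinant along a chain of sparsifiers and apply Hutchinson's trace estimator~\cite{Hutchinson}. We divide the work among the links of the chain as in multilevel Monte Carlo~\cite{Giles,HT}.

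\subsubsection{Sampling Spanning Trees}

Spanning trees can now be sampled in nearly linear time by Markov chains~\cite{ALOVV,ALV}. Our proof of Theorem~\ref{thm:tree} instead uses the sequential sampler for determinantal processes~\cite{HKPV}, with proposals drawn from the initial leverage scores as in~\cite{DCMW,BTA}. The acceptance coins are tossed using sparsifiers, an idea from~\cite{DKPRS}. To remove their bias we use a fresh sample at each step of an iterative solver, as in~\cite{ABH}.

\subsection{Organization}

Section~\ref{sec:background} states the standard tools and Section~\ref{sec:sketch} outlines the arguments. Section~\ref{sec:sparsify} proves Theorem~\ref{thm:main}. Sections~\ref{sec:det} and~\ref{sec:tree} prove Theorems~\ref{thm:det} and~\ref{thm:tree}. These three sections can be read independently of each other and of the appendix.

\section{Background}\label{sec:background}

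\subsection{Graphs, Matrices, and Random Spanning Trees}

Put $r=n-1$. Let $b_e\in\mathbb R^r$ be the signed incidence vector of the edge $e$ with the last vertex deleted. We call $L=\sum_e w_eb_eb_e^\top$ the Laplacian of $G$, and $\tau_e=w_eb_e^\top L^{-1}b_e$ the \emph{leverage score} of $e$. Then
\[
\sum_e\tau_e=\tr I=r\qquad\text{and}\qquad w_eb_eb_e^\top\preceq\tau_eL .
\]
We write $w(T)=\prod_{e\in T}w_e$ and $\mu=\mu_G$. For a reweighted subgraph $H$ we write $w^H(T)$, which is zero if $T\not\subseteq H$.

\begin{fact}[Kirchhoff; see \cite{LP}]\label{fact:kirchhoff}
For all nonnegative weights, $\det L=\TT_G$. For connected $G$, $\Pr_{T\sim\mu}[e\in T]=\tau_e$.
\end{fact}

We write $(s)_k=s(s-1)\cdots(s-k+1)$ and $\|x\|_A^2=x^\top Ax$. The notation $B\approx_\epsilon A$ means $(1-\epsilon)A\preceq B\preceq(1+\epsilon)A$. ``With high probability'' means with failure probability at most $(\delta/n)^c$, for any constant $c$ of our choice.

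\subsection{Leverage Scores and Linear Systems}

The only algorithmic tool needed for Theorem~\ref{thm:main} is the following.

\begin{fact}[\cite{SS}; see {\cite[Section 4]{KLP}} for arbitrary weights]\label{fact:scores}
For $0<\epsilon<1$, in $\Ot(m\epsilon^{-2})$ time we can compute estimates that, with high probability, satisfy $\widetilde\tau_e\in(1\pm\epsilon)\tau_e$ for all edges $e$.
\end{fact}

With $\epsilon=1/3$, scaling by $3/2$ gives numbers $u_e\in[\tau_e,2\tau_e]$. The later sections use two more facts.

\begin{fact}[\cite{ST,KS}]\label{fact:solve}
Given $b$ and $0<\xi<1$, in $\Ot(m)$ time we can compute $x$ such that, with high probability, $\|x-L^{-1}b\|_L\le\xi\|L^{-1}b\|_L$.
\end{fact}

\begin{fact}[\cite{SS,Tropp}]\label{fact:spectral}
Let $u_e\ge\tau_e$, $U=\sum_eu_e$ and $0<\epsilon,\beta<1$. Draw $q\ge CU\epsilon^{-2}\log(n/\beta)$ edges independently with probabilities $u_e/U$, where $C$ is an absolute constant. Give each copy of $e$ the weight $w_eU/(qu_e)$. The resulting Laplacian satisfies $\widetilde L\approx_\epsilon L$ with probability at least $1-\beta$.
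\end{fact}

In this construction $\E\widetilde L=L$, and $0\preceq\widetilde L\preceq UL$ always holds. Discarding an event of probability at most $\beta$ therefore has little effect on the mean:
\begin{equation}\label{eq:condmean}
\E\big[\widetilde L\;\big|\;\widetilde L\approx_\epsilon L\big]\approx_{U\beta}L .
\end{equation}

\section{Sketch of the Results}\label{sec:sketch}

\subsection{Concentration Bound}

Draw $s$ edges independently from a distribution $p$, and weight them so that the expected weight of every tree is unchanged. Two trees compete for the same $s$ draws, which lowers their joint moment by a factor of about $e^{-r^2/s}$. Each edge $e$ that they share raises it by a factor of about $1+1/(sp_e)$.

We average over the two trees one after the other, using Lemma~\ref{lem:tangent} each time. The shared edges then contribute about $\exp(\sum_e\tau_e^2/(sp_e))$, which is $e^{r^2/s}$ when $p_e=\tau_e/r$. So the two effects cancel. If the scores have relative error $\epsilon$, what remains in the exponent is $O(\epsilon^2r^2/s+r^3/s^2)$.

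\subsection{From Concentration to Algorithms}

A sample of size $s$ thus tolerates $\epsilon^2\approx s\delta^2/n^2$. If the current graph has only $2s$ edges, estimating \emph{all} its scores to this accuracy costs about $s\epsilon^{-2}\approx n^2\delta^{-2}$, whatever $s$ is. So we can afford to halve the graph repeatedly until $s\approx n^{1.5}/\delta$.

The determinant algorithm rests on a similar balance. Halving a graph with $s$ edges changes its spectrum by $\epsilon^2\approx n/s$. The change in the log-determinant can then be measured with $n\epsilon^2\delta^{-2}$ linear solves, each costing about $s$. The tree sampler makes about $n$ proposals and spends about $n$ time on each.

\section{Determinant Preserving Sparsification}\label{sec:sparsify}

This section proves Theorem~\ref{thm:main}. We first analyze one round of sampling, and then chain the rounds together.

\subsection{Concentration Bound for One Round}

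Let $p$ be a probability distribution on the edges of $G$. The routine $\textsc{Sample}(G,p,s)$ draws $s$ edges independently from $p$. If $e$ is drawn $N_e$ times, it receives the weight
\begin{equation}\label{eq:weights}
w^H_e=\frac{w_eN_e}{\kappa\,p_e},\qquad\text{where }\kappa=\big((s)_r\big)^{1/r}.
\end{equation}

\begin{lemma}\label{lem:moment}
Suppose that $s\ge8r$ and that $\rho_e:=\tau_e/(rp_e)\le2$ for all $e$. Put $\chi=\sum_ep_e(\rho_e-1)^2$. Then $H=\textsc{Sample}(G,p,s)$ satisfies $\E w^H(T)=w(T)$ for every spanning tree $T$, and
\[
\E\TT_H^2\le\TT_G^2\exp\Big(\frac{\chi r^2}{s}+\frac{16r^3}{s^2}\Big).
\]
\end{lemma}

Apart from their size, the proof uses just one property of spanning trees.

\begin{lemma}\label{lem:tangent}
For all nonnegative numbers $(y_e)$,
\[
\E_{T\sim\mu}\prod_{e\in T}y_e\le\exp\Big(\sum_e\tau_e(y_e-1)\Big).
\]
\end{lemma}

\begin{proof}
By Fact~\ref{fact:kirchhoff}, the left side is the determinant of $M=L^{-1/2}\big(\sum_ey_ew_eb_eb_e^\top\big)L^{-1/2}$. The right side is $\exp\tr(M-I)$. Each eigenvalue of $M$ satisfies $0\le\lambda\le e^{\lambda-1}$.
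\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Let
\[
Y_T=\frac{w^H(T)}{w(T)}=\frac1{(s)_r}\prod_{e\in T}\frac{N_e}{p_e},\qquad\text{so that}\qquad\frac{\TT_H}{\TT_G}=\E_{T\sim\mu}Y_T .
\]
Counting ordered tuples of distinct draws gives the multinomial identity $\E\prod_e(N_e)_{k_e}=(s)_k\prod_ep_e^{k_e}$, where $k=\sum_ek_e$. In particular $\E Y_T=1$.

For two trees $T$ and $T'$, expand $N_e^2=(N_e)_2+N_e$ on each common edge. The same identity gives
\[
\E[Y_TY_{T'}]=\sum_{S\subseteq T\cap T'}\frac{(s)_{2r-|S|}}{(s)_r^2}\prod_{e\in S}\frac1{p_e}.
\]
Now $(s)_{2r-k}\le(s)_{2r}/(s-2r)^k$ and $(s)_{2r}/(s)_r^2\le(1-r/s)^r\le e^{-r^2/s}$. Hence
\begin{equation}\label{eq:pair}
\E[Y_TY_{T'}]\le e^{-r^2/s}\prod_{e\in T\cap T'}(1+c_e),\qquad c_e=\frac1{(s-2r)p_e}.
\end{equation}

Apply Lemma~\ref{lem:tangent} first to $T'$, with $y_e=1+c_e\mathbf 1[e\in T]$, and then to $T$, with $y_e=e^{\tau_ec_e}$:
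\[
\E_{T\sim\mu}\,\E_{T'\sim\mu}\prod_{e\in T\cap T'}(1+c_e)
\le\E_{T\sim\mu}\prod_{e\in T}e^{\tau_ec_e}
\le\exp\Big(\sum_e\tau_e\big(e^{\tau_ec_e}-1\big)\Big).
\]
Since $\tau_ec_e\le2r/(s-2r)<1$, the inequality $e^x-1\le x/(1-x)$ gives $e^{\tau_ec_e}-1\le\tau_e/((s-4r)p_e)$. Also $\sum_ep_e\rho_e=1$, so $\sum_e\tau_e^2/p_e=(1+\chi)r^2$ and $\chi\le1$. Averaging \eqref{eq:pair} over $T$ and $T'$ therefore yields
\[
\log\frac{\E\TT_H^2}{\TT_G^2}\le\frac{(1+\chi)r^2}{s-4r}-\frac{r^2}{s}
=\frac{\chi r^2}{s}+\frac{4(1+\chi)r^3}{s(s-4r)}
\le\frac{\chi r^2}{s}+\frac{16r^3}{s^2}.\qedhere
\]
\end{proof}

Lemma~\ref{lem:tangent} says that the logarithm of the generating polynomial of $\mu$ lies below its tangent plane at the all-ones vector. So Lemma~\ref{lem:moment} holds, with the same proof, for any distribution on $r$-element sets with a log-concave generating polynomial, where $\tau_e$ denotes the marginals. This includes the uniform distribution on the bases of any matroid~\cite{AOV}, for which negative correlation can fail.

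\subsection{Sparsification by Repeated Halving}

Algorithm~\ref{alg:main} gives the full routine.

\begin{algorithm}[ht]
\caption{$\textsc{HalveSparsify}(G,\delta)$}\label{alg:main}
Set $\eta\gets\delta/10$, $\;s_*\gets\lceil7n^{1.5}/\eta\rceil$ and $H\gets G$\;
Let $K\ge0$ be the least integer with $2^Ks_*\ge m$\;
\For{$s=2^{K-1}s_*,\ \dots,\ 2s_*,\ s_*$ \textup{(}$K$ rounds\textup{)}}{
If $H$ is disconnected, return the empty graph\;
Estimate all leverage scores of $H$ by Fact~\ref{fact:scores}, with $\epsilon=\min\big\{\frac13,\frac{\eta}{5n}\sqrt{s/K}\big\}$\;
$H\gets\textsc{Sample}(H,p,s)$, where $p_e=\widetilde\tau_e/\sum_f\widetilde\tau_f$\;
}
Return $H$\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Running time.} The output has at most $s_*$ edges. There are $K=O(\log n)$ rounds. Each starts with at most $2s$ edges, so it takes $\Ot(s\epsilon^{-2})=\Ot(m+n^2\delta^{-2})$ time.

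\textbf{Moments.} For the analysis, replace the estimates by the exact scores whenever Fact~\ref{fact:scores} fails. This changes the run with probability at most $\delta/100$. In every round we then have $|\rho_e-1|\le2\epsilon/(1-\epsilon)\le3\epsilon$, so $\rho_e\le2$ and $\chi\le9\epsilon^2$.

Apply Lemma~\ref{lem:moment} to each round, conditioned on the earlier ones. Its conclusions also hold when the current graph is disconnected, since all tree weights are then zero. For the final graph we get $\E w^H(T)=w(T)$ for all $T$. Hence $Z=\TT_H/\TT_G$ has mean $1$, and
\[
\log\E Z^2\le\sum_s\Big(\frac{9\epsilon^2r^2}{s}+\frac{16r^3}{s^2}\Big)
\le\frac9{25}\eta^2+\frac43\cdot\frac{16}{49}\eta^2\le\eta^2 .
\]
Thus $\E(Z-1)^2\le2\eta^2=\delta^2/50$, and Chebyshev's inequality gives (a).

\textbf{Tree distribution.} Set $\mu_H=0$ when $H$ is disconnected. The probability of obtaining $T$ is $\nu(T)=\E\mu_H(T)$, while $\mu(T)=\E w^H(T)/\TT_G=\E[Z\mu_H(T)]$. So the total variation distance is
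\[
\sum_T\big(\mu(T)-\nu(T)\big)_+\le\E\Big[|Z-1|\sum_T\mu_H(T)\Big]\le\E|Z-1|\le\frac{\delta}{\sqrt{50}}.
\]
Adding the failure probability $\delta/100$ gives (b).
\end{proof}

\section{Approximate Determinant of SDDM Matrices}\label{sec:det}

We connect the input to a tree by a short chain of spectrally close graphs, and estimate the ratio of determinants across each link.

\begin{lemma}\label{lem:ratio}
Let $A$ and $B$ be Laplacians of connected graphs on the same $n$ vertices, each with at most $m$ edges. Suppose $B\approx_\epsilon A$ with $\epsilon\le1/2$, and let $0<\eta<1$. In $\Ot(m+mn\epsilon^2\eta^{-2})$ time we can estimate $\log(\det B/\det A)$ to within $\pm\eta$ with high probability.
\end{lemma}

\begin{proof}
Write $A=C^\top C$, where $C$ has rows $\sqrt{w_e}\,b_e^\top$, and put $X=CA^{-1}(A-B)A^{-1}C^\top$. The columns of $CA^{-1/2}$ are orthonormal, so $X$ has the same nonzero eigenvalues as $I-A^{-1/2}BA^{-1/2}$. Hence $\|X\|\le\epsilon$, the rank of $X$ is at most $r$, and $\tr\log(I-X)=\log(\det B/\det A)$.

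For a vector $g$ of independent random signs, $g^\top\log(I-X)g$ has this trace as its mean. Its variance is at most $2\|\log(I-X)\|_F^2\le8r\epsilon^2$. So the average of $\lceil128r\epsilon^2\eta^{-2}\rceil$ samples is within $\eta/2$ with probability at least $3/4$. A median of $O(\log(n/\delta))$ such averages succeeds with high probability.

We evaluate each sample as $-\sum_{k\le J}g^\top X^kg/k$, with truncation error at most $m2^{-J}$. A product $Xv$ takes two solves in $A$. With accuracy $\xi\le1/4$ in Fact~\ref{fact:solve}, its error has norm at most $2\xi\|v\|$. By induction each $X^kg$ is then computed to within $4\xi\|g\|$, and the sum to within $4J\xi m$. Taking $J=\lceil\log_2(4m/\eta)\rceil$ and $\xi=\eta/(16Jm)$ evaluates a sample to within $\eta/2$ in $\Ot(m)$ time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
An SDDM matrix is the Laplacian $L$ of a connected graph with one extra vertex, so it suffices to estimate $\TT_G$. The chain has two parts.

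First, while the current graph has $m'$ edges with $m'$ above a large multiple of $n\log(n/\delta)$, sample $\lfloor m'/2\rfloor$ edges as in Fact~\ref{fact:spectral}. With high probability this link has $\epsilon^2=O(n\log(n/\delta)/m')\le1/4$. Lemma~\ref{lem:ratio} handles it in $\Ot(m'+n^2\eta^{-2})$ time.

Second, take a maximum weight spanning tree $T$ of the remaining graph, which has $\Ot(n)$ edges. Halve all weights outside $T$, and do this $\ell=\lceil\log_2(n^3/\eta)\rceil$ times. Each of these links has $\epsilon=1/2$ and costs $\Ot(n^2\eta^{-2})$.

Let $L_T$ be the Laplacian of $T$, and $L_T+R$ that of the last graph. Before the halvings, an edge $e\notin T$ is no heavier than any edge on the tree path between its endpoints, so $w_eb_e^\top L_T^{-1}b_e\le n$. Therefore
\[
0\le\log\frac{\det(L_T+R)}{\det L_T}\le\tr(L_T^{-1}R)\le n^32^{-\ell}\le\eta ,
\]
and $\det L_T$ is the product of the weights in $T$.

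The chain has $O(\log(n/\eta))$ links. Choose $\eta$ to be a small multiple of $\delta/\log(n/\delta)$. Summing the estimates along the chain gives $\log\TT_G$ to within $\delta/2$, in $\Ot(n^2\delta^{-2})$ time.
\end{proof}

\section{Random Spanning Tree Sampling}\label{sec:tree}

We first describe an ideal sampler that makes few coin tosses, and then show how to toss each coin in $\Ot(n)$ time.

\subsection{The Ideal Sampler}

Compute $u_e\in[\tau_e,2\tau_e]$ and let $U=\sum_eu_e\le2r$. For a forest $F$, let $\tau_e^F$ be the leverage score of $e$ in the contracted graph $G/F$, or zero if $F$ connects the endpoints of $e$. Rayleigh monotonicity gives $\tau_e^F\le\tau_e$. Fact~\ref{fact:kirchhoff} gives $\tau_e^F=\Pr_{T\sim\mu}[e\in T\mid F\subseteq T]$ for $e\notin F$, so $\sum_e\tau_e^F=r-|F|$.

Start with $F=\emptyset$ and repeat the following trial until $|F|=r$:
\begin{quote}
Draw $e$ with probability $u_e/U$, and add it to $F$ with probability $\tau_e^F/(2u_e)$.
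\end{quote}
The next edge to be added is $e$ with probability $\tau_e^F/(r-|F|)$. These probabilities telescope, so each ordering of a tree $T$ appears with probability $\mu(T)/r!$. The output therefore has distribution $\mu$.

A trial succeeds with probability at least $(r-|F|)/(4r)$. After $t=\lceil4r\log(4r/\delta)\rceil$ trials, the expected number of missing edges is thus at most $r(1-\frac1{4r})^t\le\delta/4$.

\subsection{Tossing the Coins}

\begin{lemma}\label{lem:coin}
Fix a constant $c$. After $O(m)$ preprocessing of $u$, given $F$ and $e$, in $\Ot(n)$ time we can toss a coin whose probability of heads is within $(\delta/n)^c$ of $\tau_e^F/(2u_e)$.
\end{lemma}

\begin{proof}
If $F$ connects the endpoints of $e$, return tails. Otherwise let $A$ be the Laplacian of $G/F$, and let $b$ be $\sqrt{w_e}$ times the incidence vector of $e$ in $G/F$. With $x=A^{-1}b$ we have $\tau_e^F=b^\top x=\|x\|_A^2$.

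Draw $J+1$ independent sparsifiers of $G$ by Fact~\ref{fact:spectral}, with $\epsilon=1/10$ and failure probability $\beta$. Contract $F$ in each, and call the Laplacians $A_0,\dots,A_J$. Starting from $x_0=0$, compute
\[
x_i=x_{i-1}+A_0^{-1}(b-A_ix_{i-1}),\qquad i=1,\dots,J .
\]
Return heads with probability $b^\top x_J/(2u_e)$. If this is undefined or outside $[0,1]$, return tails.

Condition on the success of all the sparsifiers, which changes the probability of heads by at most $(J+1)\beta$. Contraction restricts quadratic forms to a subspace. So the $A_i$ are independent, satisfy $A_i\approx_{1/10}A$, and by \eqref{eq:condmean} have a common mean $\bar A\approx_{U\beta}A$. The error satisfies
\[
x_i-x=A_0^{-1}(A_0-A_i)(x_{i-1}-x)+A_0^{-1}(A-A_i)x .
\]
In the $A$-norm, the two matrices on the right have norms at most $2/9$ and $1/9$. By induction $\|x_i-x\|_A\le\|x\|_A/3$ for $i\ge1$. Hence $b^\top x_J\in(1\pm\frac13)\tau_e^F$, and the probability we use lies in $[0,1]$.

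Now take expectations given $A_0$. Since $A_i$ is independent of $x_{i-1}$, this replaces $A_i$ by $\bar A$ in the recurrence. It follows that
\[
\big\|\E[x_J\mid A_0]-x\big\|_A\le\big((2/9)^J+O(n\beta)\big)\|x\|_A .
\]
Solving with accuracy $\xi$ adds $O(\xi)\|x\|_A$ to each step, and the factor $2/9$ keeps the accumulated error of the same order. So the probability of heads is off by $O((2/9)^J+(n+J)\beta+\xi)$, plus the failure probability of the solver. Take $J$ to be a large multiple of $\log(n/\delta)$, and $\beta,\xi$ to be large powers of $\delta/n$. Each $A_i$ then has $\Ot(n)$ edges, which gives the time bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Run at most $t$ trials with the coins of Lemma~\ref{lem:coin}. If $F$ is incomplete, output an arbitrary spanning tree. This takes $\Ot(m+tn)=\Ot(n^2)$ time. We can couple this run with the ideal one so that their outputs agree unless $u$ is wrong, some coin differs, or the ideal run needs more than $t$ trials. For large $c$, each of these events has probability at most $\delta/4$.
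\end{proof}

\appendix

\section{Removing the Logarithmic Factors}\label{app:logs}

This appendix refines the running time only, and nothing above depends on it.

\begin{theorem}
In $O(n^2\delta^{-2})$ time we can compute a reweighted subgraph $H$ of $G$ with $O(n^{1.5}\delta^{-2})$ edges such that $\TT_H\in(1\pm\delta)\TT_G$ with probability at least $0.9$.
\end{theorem}

We apply Lemma~\ref{lem:moment} once, and sample by two stages of rejection as in~\cite{DPPR}. Accurate scores are then evaluated on only a few edges. Their sum over all edges must be estimated separately, because an error in it gets raised to the power $r$.

We need one further result~\cite[Theorem 6.6]{KLP}: a graph with $O(n\epsilon^{-2}\log n)$ edges and Laplacian $L'\approx_\epsilon L$ can be computed with probability $1-o(1)$ in $O(m)+\Ot(n\epsilon^{-2})$ time.

\begin{proof}
If $n$ is bounded or $\delta\le n^{-1/4}$, return $G$. So assume that $n$ is large and $\delta>n^{-1/4}$.

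\textbf{The sketch.} Compute $L'\approx_{n^{-1/4}}L$ as above, and let $k=\lceil\sqrt n\rceil$. By Fact~\ref{fact:spectral} with $\beta=n^{-3}$, draw independent sparsifiers $L_1,\dots,L_k\approx_{n^{-1/8}}L'$, and condition on their success. Write $L_i=C_i^\top C_i$ with $C_i$ the weighted incidence matrix. Let $z_i=L_i^{-1}C_i^\top g_i$ for independent standard Gaussian vectors $g_i$. Given $L_i$, the vector $z_i$ is Gaussian with covariance $L_i^{-1}$. All this takes $O(m)+\Ot(n^{7/4})$ time.

For symmetric $\Delta$ with $\|\Delta\|\le1/2$ we have $\|(I+\Delta)^{-1}-(I-\Delta)\|\le2\|\Delta\|^2$. Apply this to $I+\Delta=L'^{-1/2}L_iL'^{-1/2}$ and use \eqref{eq:condmean}. It gives $\E L_i^{-1}\approx_{O(n^{-1/4})}L^{-1}$.

Put $a_{e,i}=w_e(b_e^\top z_i)^2$, which takes $O(1)$ time to evaluate. For fixed $e$ these variables are independent, with mean $(1\pm O(n^{-1/4}))\tau_e$. Given $L_i$, each is $(1\pm o(1))\tau_e$ times a squared standard Gaussian. Let $u_e$, $\widehat a_e$ and $a_e$ be the averages of the first $50$, the first $\lceil\log^2n\rceil$, and all $k$ of them. With probability at least $0.95$:
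\begin{enumerate}
\item[(i)] $\widehat a_e,a_e\in(1\pm0.1)\tau_e$ and $u_e\ge n^{-0.1}\tau_e$ for all $e$;
\item[(ii)] $U:=\sum_eu_e=O(n)$, $\quad\sum_e(a_e-\tau_e)^2/\tau_e=O(\sqrt n)$, $\quad\frac1k\sum_{e,i}a_{e,i}^2/u_e=O(n)$.
\end{enumerate}
Item (i) follows from chi-squared tail bounds and a union bound; the condition on $u_e$ fails with probability $O(n^{-2.5})$ per edge. Item (ii) is Markov's inequality, using
\[
\E(a_e-\tau_e)^2=O(\tau_e^2/\sqrt n),\qquad
\E[a_{e,i}^2/u_e]\le\big(\E a_{e,i}^4\cdot\E u_e^{-2}\big)^{1/2}=O(\tau_e).
\]
The tail bounds also give (i) with $0.05$ and $2n^{-0.1}$ in place of $0.1$ and $n^{-0.1}$. Solving to accuracy $n^{-10}$ moves every $\sqrt{a_{e,i}/\tau_e}$ by at most $n^{-9}$ with high probability. So (i) and (ii) hold for the computed vectors too, and we now fix such vectors.

\textbf{The distribution.} Let $S=\sum_ea_e$ and $p_e=a_e/S$. By (i), $S\in(1\pm0.1)r$ and $\rho_e\le2$. Since $\chi$ is the variance of $\rho$ under $p$, (i) and (ii) give
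\[
\chi\le\sum_ep_e\Big(\rho_e-\frac Sr\Big)^2=\frac S{r^2}\sum_e\frac{(\tau_e-a_e)^2}{a_e}=O(n^{-1/2}).
\]
Take $s$ to be a large multiple of $n^{1.5}\delta^{-2}$. By Lemma~\ref{lem:moment} and Chebyshev's inequality, $\textsc{Sample}(G,p,s)$ preserves $\TT_G$ to a factor of $1\pm\delta/2$ with probability at least $0.99$.

\textbf{Sampling.} In $O(m)$ time, compute all $u_e$ and an alias table, which draws from $u/U$ in $O(1)$ time. Draw $e$ from this table and keep it with probability $\widehat a_e/(2n^{0.1}u_e)$. If it survives, evaluate $a_e$ and keep it with probability $a_e/(2\widehat a_e)$. Both probabilities are at most $1$ by (i), and a surviving edge has distribution $p$. The first test is passed with probability $\Omega(n^{-0.1})$ and the second with probability $\Omega(1)$. So one sample costs $O(n^{0.1}\log^2n+k)=O(\sqrt n)$ in expectation, and $s$ samples cost $O(n^2\delta^{-2})$.

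\textbf{Normalization.} The weights \eqref{eq:weights} require $S$. Draw $e$ from $u/U$ and $i$ uniformly from $\{1,\dots,k\}$. Then $Ua_{e,i}/u_e$ has mean $S$, and its second moment is $O(n^2)$ by (ii). The average $\widetilde S$ of $O(n^2\delta^{-2})$ such draws therefore lies in $(1\pm\frac{\delta}{10n})S$ with probability at least $0.99$. Using $\widetilde S$ in place of $S$ multiplies $\TT_H$ by $(\widetilde S/S)^r\in1\pm\delta/5$.

Finally, stop the algorithm if it runs for more than a large multiple of $n^2\delta^{-2}$ steps. By Markov's inequality this adds at most $0.01$ to the failure probability, which in total is below $0.1$.
\end{proof}

\end{document}
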